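# Limit Laws for Data Collection and Dissemination on Time-Varying Regular Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ nodes floods its data over a sequence of regular digraphs of positive, bounded degree. The digraphs are fixed in advance, may be disconnected, and are relabelled uniformly and independently at each iteration. We determine, with error $o(1)$ as $n\to\infty$, the distribution and the mean of three times: until all nodes have all data, until some node has all data, and until some datum has reached all nodes. For random directed Hamiltonian cycles, Topley placed the first two means in intervals of length one, two iterations apart. Our formulas confirm the first interval asymptotically, move the second up by one iteration, and show that both means oscillate. Outside a set of network sizes of density zero, the two times differ by exactly one with high probability. For deterministic communication, we characterize the schedules of cycle lengths that guarantee full knowledge. We also give a stopping rule under Topley's cycle conditions, two of which were conjectured not to admit one.

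## I. Introduction

When the links of a mobile network change at every iteration, routes expire before they can be used. A node can still flood, which means sending all it knows to whoever is listening. No protocol moves data faster, so the completion time of flooding is the benchmark for collection and dissemination.

Topley [1] studied this time when each iteration uses an independent, uniformly random directed cycle through all $n$ nodes. Put
$$\phi(n)=\log_2\frac{\ln n}{\ln(n/(n-2))}=\log_2(n\ln n)-1+o(1).$$
Theorem IV.1 of [1] places the expected time at which the last node has all data in $[\phi+2,\phi+3]$. Theorem IV.2 places the corresponding time for the first node in $[\phi,\phi+1]$. Both arguments track the expected size of a knowledge set, which does not determine a completion time. The paper leaves open the waves seen in its simulations and the treatment of other random graphs.

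We find the asymptotic distributions of these times, and their means up to $o(1)$. The result covers every sequence of independently relabelled regular digraphs of positive, bounded degree. Apart from the degrees, only the first two and the last two graphs enter the formulas. For cycles, the expected time for the first node turns out to lie in $[\phi+1-o(1),\phi+2+o(1)]$, and it sweeps out that whole interval as $n$ varies.

### A. Related Work

For a single rumor, Doerr and Kostrygin [2] obtain expected spreading times up to an additive constant for a broad class of symmetric processes. Limit laws with periodic behavior are known for push [3] and pull [4] on the complete graph. Our times are extremes over $n$ rumors that share the same links, so they do not follow from the law of one rumor.

For all-to-all broadcast, El-Hayek, Henzinger and Schmid [5] give bounds up to constant factors on random trees and directed Erdős–Rényi graphs. Casteigts, Raskin, Renken and Zamaraev [6] find the leading-order thresholds for the first source and for full connectivity when edges appear one at a time.

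For static random regular graphs, Bollobás and Fernandez de la Vega [7] locate the diameter by growing neighborhoods from both ends, an idea we borrow. Lev-Ari, Biham and Katzav [8] derive a staircase law for the eccentricity of one node, assuming that distances are weakly correlated. We know of no earlier limit law for the model of [1].

Kuhn, Lynch and Oshman [9] decide termination by comparing elapsed time with the number of identifiers heard. Michail, Chatzigiannakis and Spirakis [10] develop such criteria for possibly disconnected networks. Our stopping rule is of this kind.

### B. Outline

Sec. II defines the model. Secs. III and IV state the deterministic and probabilistic results, with Thm. IV.1 as the main theorem. Sec. V evaluates it for cycles and matchings, and Sec. VI concludes. All proofs are in the Appendix (Sec. VII).

## II. Model Assumptions and Algorithmic Goals

Let $V=\{1,\dots,n\}$, and let $G(k)$ be the digraph on $V$ used at iteration $k\ge0$. Write $N_k^+[x]$ and $N_k^-[x]$ for the closed out- and in-neighborhoods of $x$ in $G(k)$; both contain $x$. We identify each datum with its initial owner. The knowledge sets evolve by
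$$\mathcal K_q(0)=\{q\},\qquad \mathcal K_q(k+1)=\bigcup_{x\in N_k^-[q]}\mathcal K_x(k).$$
The nodes holding datum $v$ at time $k$ form the set $S_v(k)=\{q: v\in\mathcal K_q(k)\}$.

### A. Algorithmic Goals

**Definition II.1.** The times of *first collection*, *first dissemination* and *full knowledge* are
$$\begin{aligned}
T^{\rm col}&=\min\{k:\mathcal K_q(k)=V\text{ for some }q\},\\
T^{\rm dis}&=\min\{k:S_v(k)=V\text{ for some }v\},\\
T^{\rm all}&=\min\{k:\mathcal K_q(k)=V\text{ for all }q\}.
\end{aligned}$$

The first two times are at most $T^{\rm all}$.

**Definition II.2.** A local rule solves the *termination problem* if, without being told $n$, every node eventually stops transmitting, and none stops before full knowledge is reached.

## III. Main Results: Deterministic Communication

A *schedule* is a sequence $\chi(k)\in\{1,\dots,n\}$. The graphs *obey* $\chi$ if, whenever $\chi(k)\ge2$, every node lies on a directed cycle of $G(k)$ of length at least $\chi(k)$. Three schedules that guarantee full knowledge are given in [1, Thms. III.3, III.6, III.7]. An elementary recursion identifies all of them.

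**Theorem III.1.** *Let $s_0=1$. Put $s_{k+1}=s_k+1$ if $s_k<n$ and $\chi(k)>\min\{s_k,n-s_k\}$, and put $s_{k+1}=s_k$ otherwise. The minimum of $|S_v(k)|$ over sequences obeying $\chi$ is $s_k$. Hence $\chi$ guarantees $T^{\rm all}\le k$ if and only if $s_k=n$.*

All three schedules of [1] are at least as demanding as the next one.

**Theorem III.2.** *Suppose the graphs obey $\chi(k)=\min\{k+2,n-k\}$ for $0\le k\le n-2$ and are arbitrary afterwards. Let node $q$ stop at the first time $k$ with $k\ge2|\mathcal K_q(k)|-1$. Then every node stops at time $2n-1$, holding all the data.*

This disproves Conjecture VII.5 of [1] under the hypotheses of its Thms. III.6 and III.7. We make no claim about the remaining case of that conjecture, which constrains only the paths leaving one node.

## IV. Main Results: Probabilistic Communication

Fix an integer $D\ge1$. Let $H_0,H_1,\dots$ be digraphs on $V$, called *templates*. They have no loops or parallel edges, but opposite edges are allowed. All in- and out-degrees of $H_k$ equal some $d_k\in\{1,\dots,D\}$. We take
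$$G(k)=\pi_k(H_k),$$
where the $\pi_k$ are independent uniform permutations of $V$. The model of [1] is the case in which every $H_k$ is a directed $n$-cycle. Put
$$m_k=d_k+1,\qquad M_k=m_0m_1\cdots m_{k-1},\qquad t_k=M_k/n.$$
Both $|S_v(k)|$ and $|\mathcal K_q(k)|$ are at most $M_k$.

Two nodes are *out-twins* if their closed out-neighborhoods coincide. *In-twins* are defined in the same way. For $k\ge2$ we use four counts:

- $\alpha$, the number of out-twin classes of $H_0$;
- $\beta_k$, the number of in-twin classes of $H_{k-1}$;
- $g^+$, the number of unordered pairs of distinct out-twins of $H_1$;
- $g_k^-$, the number of unordered pairs of distinct in-twins of $H_{k-2}$.

A twin class lies inside its common neighborhood, so $n/(D+1)\le\alpha,\beta_k\le n$. Set
$$\theta^+=\mathbf 1\{d_0=1\}\frac{2\alpha g^+}{n^2},\qquad \theta_k^-=\mathbf 1\{d_{k-1}=1\}\frac{2\beta_kg_k^-}{n^2}.$$
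Both are at most $D$. Define
$$\begin{aligned}
F^{\rm all}(k)&=\exp\Big\{-\alpha\beta_ke^{-t_k}-\theta^+\big(1-e^{-\beta_ke^{-t_k/2}}\big)-\theta_k^-\big(1-e^{-\alpha e^{-t_k/2}}\big)\Big\},\\
F^{\rm dis}(k)&=1-\exp\big\{-\alpha\exp(-\beta_ke^{-t_k})\big\},\\
F^{\rm col}(k)&=1-\exp\big\{-\beta_k\exp(-\alpha e^{-t_k})\big\},
\end{aligned}$$
and let all three vanish at $k=0,1$.

**Theorem IV.1.** *Fix $D$. For each $\ast\in\{{\rm all},{\rm dis},{\rm col}\}$, as $n\to\infty$,*
$$\sup_{k\ge0}\big|\mathbb P(T^\ast\le k)-F^\ast(k)\big|=o(1),\qquad \mathbb E\,T^\ast=\sum_{k=0}^{n-1}\big(1-F^\ast(k)\big)+o(1).$$
*The errors are uniform over all sequences of regular templates with degrees in $\{1,\dots,D\}$.*

Informally, a typical datum misses a typical node with probability about $e^{-t_k}$, and twins count only once. The $\theta$ terms come from a Poisson number of data, or of collectors, that waste a whole iteration. These terms vanish if every $d_k\ge2$.

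By uniformity, the formulas can be averaged over random templates. The theorem therefore also applies to independent graphs with arbitrary relabelling-invariant laws on regular digraphs of degrees $1,\dots,D$.

## V. Worked Examples

**Corollary V.1.** *Let every $G(k)$ be an independent uniform directed $n$-cycle. Let $\kappa$ be an integer nearest to $\log_2(n\ln n)$, and put $x_n=2^\kappa/n$.*

*(a) With probability $1-o(1)$, $T^{\rm col}\in\{\kappa,\kappa+1\}$ and $T^{\rm all}\in\{\kappa+1,\kappa+2\}$. Moreover,*
$$\begin{aligned}
\mathbb E\,T^{\rm col}&=\kappa+\exp\big(-n\exp(-ne^{-x_n})\big)+o(1),\\
\mathbb E\,T^{\rm all}&=\kappa+2-\exp\big(-n^2e^{-2x_n}\big)+o(1).
\end{aligned}$$

*(b) The set of limit points of $\mathbb E\,T^{\rm all}-\phi(n)$ is $[2,3]$. That of $\mathbb E\,T^{\rm col}-\phi(n)$ is $[1,2]$.*

*(c) As $n\to\infty$ outside a set of natural density zero, $\mathbb P(T^{\rm all}-T^{\rm col}=1)\to1$.*

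Both means are thus asymptotically staircases. Against the smooth curve $\phi$ they make one wave each time $n\ln n$ doubles, which gives an asymptotic explanation of the waves reported in [1]. Part (b) shows that the interval $[\phi,\phi+1]$, read as a bound on $\mathbb E\,T^{\rm col}$, fails for infinitely many $n$.

**Example V.2.** Let $n$ be even, and let the nodes exchange data along an independent uniform perfect matching at each iteration. Then $\alpha=\beta_k=g^+=g_k^-=n/2$ and $\theta^+=\theta_k^-=1/2$. With $z=\frac n2\exp(-2^{k-1}/n)$, Thm. IV.1 gives
$$\mathbb P(T^{\rm all}\le k)=\exp\big(-z^2-1+e^{-z}\big)+o(1).$$
For cycles the same probability is $\exp(-4z^2)+o(1)$. The two models have equal degrees but differently shaped laws.

## VI. Conclusion

For independently relabelled regular digraphs of positive, bounded degree, the three completion times are governed asymptotically by $M_k$ and four twin counts. First collection and first dissemination occur when $M_k$ passes about $n\ln n$. Full knowledge occurs when it passes about $2n\ln n$.

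### A. Future Work

Our probabilistic results are asymptotic, and we have not estimated their error at a given network size. The proofs also use regularity and bounded degree throughout. Irregular templates and growing degrees remain open.

## VII. Appendix

### A. Deterministic Results

If $\varnothing\ne A\subsetneq V$ and $\chi(k)>\min\{|A|,n-|A|\}$, then $G(k)$ has an edge leaving $A$ and an edge entering $A$. Indeed, a cycle of length at least $\chi(k)$ through a node of the smaller side must visit both sides.

**Theorem III.1.** *Proof.* The observation gives $|S_v(k)|\ge s_k$ by induction. For equality, let $A=S_v(k)$ have size $s_k$. If $\chi(k)\le\min\{s_k,n-s_k\}$, use one cycle on $A$ and one on its complement, with no edge on a singleton. Otherwise use a Hamiltonian cycle on which $A$ is consecutive. In both cases $|S_v(k+1)|=s_{k+1}$. ∎

**Theorem III.2.** *Proof.* Consider flooding without stopping. Thm. III.1 gives $T^{\rm all}\le n-1$. Suppose that $c=|\mathcal K_q(k)|<n$ and $k\ge2c-1$. Then $2c-1\le k\le n-2$.

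The sets $W_j=\{x:\mathcal K_x(j)\subseteq\mathcal K_q(k)\}$ decrease with $j$, start with $|W_0|=c$, and contain $q$ for $j\le k$. We claim that
$$|W_j|\le2c-1-j\qquad(c-1\le j\le2c-1).$$
This holds at $j=c-1$. If equality holds at some $j\le2c-2$ in this range, then $1\le|W_j|<\min\{j+2,n-j\}$. An edge therefore enters $W_j$, and its head is not in $W_{j+1}$. The claim follows by induction.

Thus $W_{2c-1}$ is empty, a contradiction. The stopping condition can hold only when $\mathcal K_q(k)=V$, so it first holds at $k=2n-1$. ∎

### B. Auxiliary Lemmas

Put
$$L=\ln n,\qquad \delta=\frac1{20(D+1)},\qquad h=\min\{j:M_j\ge L^{10}\}.$$
Then $M_h=\Theta(L^{10})$. Throughout, $n$ is large and estimates are uniform in the templates and in $k$. Constants may depend on $D$ and on a fixed integer $r$. The Azuma–Hoeffding and Chernoff inequalities and the method of moments are used in their standard forms [11].

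The first lemma shows that growth after time $h$ is almost deterministic.

**Lemma VII.1.** *Fix $A\subseteq V$ with $|A|=wM_h$, where $\frac12\le w\le2$. Put $A_h=A$ and $A_{j+1}=\bigcup_{x\in A_j}N_j^+[x]$. With probability $1-n^{-\omega(1)}$, every $j\ge h$ with $wt_j\le(\frac12+2\delta)L$ satisfies*
$$y_j:=\ln\frac n{n-|A_j|}=wt_j\big(1+O(L^{-4})\big).$$

*Proof.* Condition on $A_j$, and write $s=|A_j|$, $u=n-s$, $m=m_j$. The number $u'=n-|A_{j+1}|$ counts the nodes of $H_j$ whose closed in-neighborhood avoids a uniform $s$-set. Hence
$$\mathbb E u'=n\prod_{i<m}\frac{u-i}{n-i}=ne^{-my_j}+O(1).$$
Exchanging one element of the set changes $u'$ by at most $m$. Expose the smaller of the set and its complement one element at a time. Azuma–Hoeffding gives, with probability $1-n^{-\omega(1)}$,
$$u'=ne^{-my_j}+O\big(L\sqrt{\min\{s,u\}}\big).\tag{1}$$

Assume (1) at all $O(L)$ relevant steps. Initially $y_h=wt_h(1+O(M_h/n))$. Suppose that $y_j/(wt_j)\in[1-\delta,1+\delta]$ and $wt_{j+1}\le(\frac12+2\delta)L$.

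If $y_j\le1$, then $s\le ny_j=\Theta(M_j)$, and (1) gives
$$y_{j+1}=my_j\big(1+O(LM_j^{-1/2})\big).$$
If $y_j>1$, we use $my_j\le(\frac12+3\delta)L$ and $\frac1{4m}\ge5\delta$. The relative error in (1) is then
$$O\big(Ln^{-1/2}e^{(m-1/2)y_j}\big)=O(Ln^{-2\delta}),$$
so $y_{j+1}=my_j(1+O(Ln^{-2\delta}))$.

The relative errors sum to $O(LM_h^{-1/2}+L^2n^{-2\delta})=O(L^{-4})$. This maintains the inductive assumption and proves the lemma. ∎

We next classify what happens before time $h$. Out-twins of $G(0)$ have the same sets $S_v(k)$ for $k\ge1$. We keep the least node of each class and call these $\alpha$ nodes *sources*. The *weight* of a source is $w_v=|S_v(h)|/M_h$. A source is *slow* if $d_0=1$ and the two nodes of $S_v(1)$ are out-twins in $G(1)$.

**Lemma VII.2.** *(i) With probability $1-L^{O(1)}/n$, all weights lie in $[\frac12,1]$.*

*(ii) With probability $1-o(1)$, the sources that are not slow can be divided into typical and exceptional ones, using only $G(0),\dots,G(h-1)$, so that:*

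- *typical, slow and exceptional sources have weights $1$, $\frac12$ and at least $\frac12+\delta$, respectively;*
- *all but $L^{O(1)}$ sources are typical;*
- *distinct typical $v,v'$ satisfy $|S_v(h)\cup S_{v'}(h)|\ge(1+\delta)M_h$;*
- *if $v$ is slow and $v'\ne v$ is slow or typical, then $S_v(h)\cap S_{v'}(h)=\varnothing$.*

*(iii) The number of slow sources is within total variation distance $o(1)$ of a Poisson variable with mean $\theta^+$.*

*Proof.* Condition on $G(0)$. For a set $B$ of one or two sources, let $S_B(j)=\bigcup_{v\in B}S_v(j)$. A *collision* of $B$ consists of an iteration $1\le j<h$ and a pair of distinct nodes of $S_B(j)$ whose closed out-neighborhoods in $G(j)$ meet.

In $H_j$, such pairs form a graph of maximum degree at most $m_j^2$. Given the past, any $i\le3$ prescribed pairs that form a forest therefore all collide with probability $O(n^{-i})$. There are $L^{O(1)}$ candidate pairs. So $B$ has a collision with probability at most $L^{O(1)}/n$, and two or more with probability at most $L^{O(1)}/n^2$.

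Without collisions, $|S_B(h)|=|S_B(1)|M_h/m_0$. A single collision at iteration $j$, with an overlap of $\ell\le m_j$ nodes, lowers this by
$$\ell M_h/M_{j+1}\le M_h/M_j\le M_h/2.\tag{2}$$
With probability $1-L^{O(1)}/n$, no single source has two collisions. This proves (i).

On that event, slow sources have weight $\frac12$. Any other source with a collision has $M_j\ge3$, or has $M_j=2$ and $\ell<m_j$. By (2), its weight is at least $\frac12+\delta$.

Call two distinct sources a *bad pair* if $|S_v(h)\cup S_{v'}(h)|<(1+\delta)M_h$. There are $O(n)$ pairs whose sets meet at time $1$. Their union then has at least $m_0+1$ nodes, so they need a collision to be bad. By (2), all other pairs need two. The expected number of bad pairs, and of sources with a collision, is thus at most $L^{O(1)}$.

We now bound the probability that two slow sources have sets meeting at time $h$. The $O(n)$ pairs that meet at time $1$ need two collisions, and contribute $O(1/n)$. Any other pair needs its two collisions at iteration $1$, and a third between the two sets at the last time they are disjoint. If the third is also at iteration $1$, the three pairs form a path. In either case the probability is at most $L^{O(1)}/n^3$. The total is $o(1)$.

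Declare a source that is not slow *exceptional* if it has a collision, belongs to a bad pair, or has $S_v(h)$ meeting the set of a slow source. Each $S_v(h)$ meets at most $M_h^2$ others, because each node holds at most $M_h$ data. Markov's inequality now gives (ii).

For (iii), assume $d_0=1$. The $\alpha$ sets $S_v(1)$ are the edges of a graph of maximum degree at most $2$. We are counting those that $\pi_1^{-1}$ maps to out-twin pairs of $H_1$, and these pairs form a graph of maximum degree at most $D$. Tuples of disjoint edges contribute
$$\frac{(\alpha^r+O(n^{r-1}))\,((2g^+)^r+O(n^{r-1}))}{n(n-1)\cdots(n-2r+1)}=(\theta^+)^r+o(1)$$
to the $r$th factorial moment. Any other tuple with $c$ components covers at least $2c+1$ nodes. There are $O(n^c)$ such tuples, each with $O(n^c)$ admissible images, so they contribute $O(1/n)$. Since $\theta^+$ is bounded, the method of moments proves (iii). ∎

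**Lemma VII.3.** *For each $n$, let $(E_i)$ be finitely many events, with numbers $p_i>0$ of sum $\mu$. Let a graph on the indices have maximum degree $\Delta\le L^{O(1)}$, and assume $(\Delta+1)\max p_i=o(1+\mu)$. Suppose there is $c>0$ such that, for each fixed $r$ and uniformly over distinct, pairwise nonadjacent $i_1,\dots,i_r$:*

*(a) $\mathbb P(E_{i_1}\cap\dots\cap E_{i_r})=(1+o(1))\,p_{i_1}\cdots p_{i_r}$;*

*(b) $\mathbb P(E_j\cap E_{i_1}\cap\dots\cap E_{i_r})\le n^{-c}p_{i_1}\cdots p_{i_r}$ whenever $j$ is adjacent to $i_1$ and to none of $i_2,\dots,i_r$.*

*Then no $E_i$ occurs with probability $e^{-\mu}+o(1)$.*

*Proof.* Let $Z$ count the events that occur, and expand its $r$th factorial moment. By (a) and the bound on $\max p_i$, the tuples spanning no edge contribute $\mu^r+o((1+\mu)^r)$.

In any other tuple, select one index from each component. Take $i_1$ from a component with an edge, and let $j$ be a neighbor of $i_1$ in the tuple. Each selection arises from at most $L^{O(1)}$ tuples. By (b), these tuples contribute at most $L^{O(1)}n^{-c}(1+\mu)^r$.

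Along a subsequence where $\mu$ has a finite limit, $Z$ is therefore asymptotically Poisson. Where $\mu\to\infty$, Chebyshev's inequality gives $\mathbb P(Z=0)\to0$. ∎

The next two lemmas estimate polynomially small probabilities with relative error $o(1)$.

**Lemma VII.4.** *Let $Q\subseteq A\times B$, where $A,B\subseteq V$ have size $O(\sqrt{nL})$. A uniform permutation $\tau$ satisfies $(x,\tau(x))\notin Q$ for all $x$ with probability $(1+o(1))e^{-|Q|/n}$.*

*Proof.* Let $f_x$ be the number of elements of $Q$ in row $x$, and reveal $\tau(x)$ for $x\in A$ in turn. Each step avoids $Q$ with conditional probability at least $1-f_x/(n-|A|)$. Since $|Q|/n=O(L)$, the product of these bounds is $(1+o(1))e^{-|Q|/n}$.

At least $L^2$ elements of $A$ map into $B$ with probability at most $(O(L)/L^2)^{L^2}=n^{-\omega(1)}$. Until that happens, each step avoids $Q$ with probability at most $1-(f_x-L^2)/n$. This gives the matching upper bound $\exp(-|Q|/n+|A|L^2/n)+n^{-\omega(1)}$. ∎

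**Lemma VII.5.** *Put $m=m_{k-1}$. Suppose $u\ge n^{1/3}$ and $\lambda:=\beta_k(u/n)^m\le2L$. Let $U_1,\dots,U_r$ be fixed sets of size $u(1+O(L^{-3}))$, with pairwise intersections of size $O(uL^{-3})$. The probability that no $U_i$ contains a closed in-neighborhood of $G(k-1)$ is $(1+o(1))e^{-r\lambda}$.*

*Proof.* Put $\rho=u/n$, so that $\rho=O((L/n)^{1/(D+1)})$. Give node $x$ of $H_{k-1}$ the *type* $\{i:\pi_{k-1}(x)\in U_i\}$. The types are arranged uniformly, with a prescribed number $n_I$ of nodes of each nonempty type $I$. The required probability is nonincreasing in each $n_I$.

Put $\zeta=L\sqrt u$. Consider two models with independent types, in which each nonempty $I$ has probability $(n_I+\zeta)/n$ or $\max\{n_I-\zeta,0\}/n$, respectively. By Chernoff's inequality, with probability $1-n^{-\omega(1)}$ all counts are at least $n_I$ in the first model and at most $n_I$ in the second. Given the counts, the arrangement is uniform. Since $e^{-r\lambda}\ge n^{-2r}$, it suffices to prove the estimate in both models.

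There are $\beta_k$ distinct closed in-neighborhoods $N$ in $H_{k-1}$. Let $B_N$ be the event that some index belongs to the type of every node of $N$. Bonferroni's inequalities give
$$b:=\mathbb P(B_N)=r\rho^m\big(1+O(L^{-3})\big).$$
For $N\ne N'$, the event $B_N\cap B_{N'}$ needs at least $m+1$ nodes of nonempty type. Its probability is therefore $O(\rho b)$.

We finish with the conditioning argument used for the local lemma [12] and in [13]. For a family $J$ of neighborhoods, let $C_J$ be the event that no $B_N$ with $N\in J$ occurs. We claim that every event $E$ determined by the types of at most $2m$ nodes satisfies
$$\mathbb P(E\mid C_J)\le\frac{\mathbb P(E)}{1-4m^2b}\le2\,\mathbb P(E).\tag{3}$$
Let $J_1$ consist of the at most $2m^2$ members of $J$ that meet those nodes, and let $J_2=J\setminus J_1$. Then $E$ is independent of $C_{J_2}$. Induction on $|J|$ and a union bound give $\mathbb P(C_{J_1}\mid C_{J_2})\ge1-4m^2b$, which proves (3).

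For $N\notin J$, make the same split with $E=B_N$. By (3),
$$\mathbb P(B_N\mid C_J)\ge\mathbb P(B_N\cap C_{J_1}\mid C_{J_2})\ge b-2\sum_{N'\in J_1}\mathbb P(B_N\cap B_{N'}).$$
Thus $\mathbb P(B_N\mid C_J)=b(1+O(\rho))$. By the chain rule, no $B_N$ occurs with probability $\exp(-\beta_kb(1+O(\rho)))=\exp(-r\lambda+o(1))$. ∎

**Lemma VII.6.** *Let $k\ge2$ and $\lambda_k:=\beta_ke^{-t_k}\ge L/2$. For every node $v$ and every outcome of the first $h$ graphs,*
$$\mathbb P\big(S_v(k)=V\mid G(0),\dots,G(h-1)\big)\le2e^{-\min\{\lambda_k,2L\}}.$$
*In particular, $\mathbb P(T^{\rm dis}\le k)\le2/n$ if $\lambda_k\ge2L$.*

*Proof.* If $k\le h$, then $M_k<n$ and the probability is zero. Otherwise enlarge $S_v(h)$ to a set of size $M_h$. We have $t_{k-1}\le t_k/2\le L/2$. By Lem. VII.1, with probability $1-n^{-\omega(1)}$,
$$|V\setminus S_v(k-1)|\ge ne^{-t_{k-1}}\big(1-O(L^{-3})\big).$$
Define $u$ by $\beta_k(u/n)^{m_{k-1}}=\min\{\lambda_k,2L\}$. Then $\sqrt n\le u\le ne^{-t_{k-1}}$, so $V\setminus S_v(k-1)$ has a subset of size $u(1+O(L^{-3}))$. If $S_v(k)=V$, that subset contains no closed in-neighborhood of $G(k-1)$. Apply Lem. VII.5 with $r=1$. The last assertion is a union bound over $v$. ∎

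### C. Probabilistic Results

**Theorem IV.1.** *Proof.* The cases $k=0,1$ are trivial. For $k\ge2$, write $t=t_k$, $\beta=\beta_k$ and $\lambda=\beta e^{-t}$.

*Step 1: splitting the time interval.* Assume $L/2\le t\le9(D+1)L$. Let $a$ be the first index with $M_a\ge\sqrt{M_k}$. Both $M_a$ and $M_k/M_a$ are $\Theta(\sqrt{nL})$.

Put $S_v=S_v(a)$. Let $R_q$ be the set reached from $q$ by flooding over $G(k-1),\dots,G(a)$, in that order and with all edges reversed. Then
$$v\notin\mathcal K_q(k)\iff S_v\cap R_q=\varnothing.$$
The reversed sequence is an initial segment of another instance of our model, independent of $G(0),\dots,G(a-1)$. Call its $\beta$ sources *targets*, with weights $w'_q$. The preceding lemmas apply to it with its own value of $h$, and with $\theta_k^-$ in place of $\theta^+$.

Relabelling all of $G(a),\dots,G(k-1)$ by one further independent uniform permutation does not change the law of the process. We may therefore condition on both families of sets, take a uniform permutation $\tau$, and represent a missing datum by
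$$E_{vq}=\{\tau(S_v)\cap R_q=\varnothing\}.$$
Then $T^{\rm all}\le k$ means that no $E_{vq}$ occurs. Likewise, $T^{\rm dis}\le k$ means that for some source $v$ no $E_{vq}$ occurs.

Apply Lem. VII.2(i), and apply Lem. VII.1 to the sets $S_v(h)$ and their pairwise unions. Since $t_a=O(\sqrt{L/n})$, with probability $1-L^{O(1)}/n$ all sources $v,v'$, equal or not, satisfy
$$|S_v\cup S_{v'}|=\frac{|S_v(h)\cup S_{v'}(h)|}{M_h}\,M_a\big(1+O(L^{-4})\big).\tag{4}$$
The analogous statement holds for targets. The event $E_{vq}$ says that $\tau$ avoids the rectangle $Q_{vq}=S_v\times R_q$. By (4) and Lem. VII.4, its conditional probability is
$$(1+o(1))\,p_{vq},\qquad p_{vq}:=e^{-w_vw'_qt}.\tag{5}$$

Let $k_1$ be the first index with $t_{k_1}\ge9L$. At $k=k_1$, the bound $w_vw'_q\ge\frac14$ and a union bound give
$$\mathbb P(T^{\rm all}>k_1)\le2n^{2-9/4}+L^{O(1)}/n\le n^{-1/5}.\tag{6}$$

*Step 2: full knowledge.* If $t<L/2$, then $F^{\rm all}(k)=o(1)$, and $\mathbb P(T^{\rm all}\le k)=o(1)$ by Lem. VII.6. If $t\ge9L$, both are $1-o(1)$ by (6). We may thus use Step 1, and also assume Lem. VII.2(ii) for sources and for targets.

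*Retain* a pair $(v,q)$ if both members are typical, or if one is typical and the other slow. Call two distinct retained pairs *adjacent* if the time-$h$ sets of their sources meet and the corresponding sets of their targets meet. This graph has maximum degree at most $L^{O(1)}$, and every retained pair has $p_{vq}\le n^{-1/4}$.

By (4), the rectangles of two distinct nonadjacent pairs share $O(L^{-4}M_k)=O(nL^{-3})$ elements. Applying Lem. VII.4 to a union of $r$ rectangles gives condition (a) of Lem. VII.3.

Now let $(v,q)$ and $(v',q')$ be adjacent, and assume by symmetry that $v\ne v'$. By Lem. VII.2(ii), both $v$ and $v'$ are typical, and (4) gives $|S_{v'}\setminus S_v|\ge(\delta-o(1))M_a$. Hence
$$|Q_{v'q'}\setminus Q_{vq}|\ge(\delta/2-o(1))M_k.$$
In condition (b), Lem. VII.4 therefore supplies an extra factor of at most $e^{-\delta t/3}\le n^{-\delta/6}$.

Let $X$ and $Y$ count the slow sources and slow targets. The retained $p_{vq}$ sum to $(1-o(1))\Lambda$, where
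$$\Lambda=\alpha\beta e^{-t}+(X\beta+Y\alpha)e^{-t/2}.$$
By Lem. VII.3, no retained event occurs with conditional probability $e^{-\Lambda}+o(1)$.

If $t<(2-\delta)L$, this probability and $F^{\rm all}(k)$ are both $o(1)$, and we are done. Otherwise, by (5), the discarded events have total probability at most
$$L^{O(1)}\big(ne^{-(1/2+\delta)t}+e^{-t/4}\big)=o(1),$$
because $(\frac12+\delta)(2-\delta)>1$. Thus
$$\mathbb P(T^{\rm all}\le k)=\mathbb E\,e^{-\Lambda}+o(1).$$
The variables $X$ and $Y$ are independent. By Lem. VII.2(iii), $\mathbb E\,e^{-zX}=\exp(-\theta^+(1-e^{-z}))+o(1)$ uniformly in $z\ge0$, and similarly for $Y$. Hence $\mathbb E\,e^{-\Lambda}=F^{\rm all}(k)+o(1)$.

*Step 3: first dissemination.* If $\lambda\ge2L$, then $F^{\rm dis}(k)\le1/n$ and Lem. VII.6 applies.

If $t>(1+\delta)L$, then $F^{\rm dis}(k)=1-o(1)$. By monotonicity it suffices to treat the first such $k$, which lies in the range of Step 1. Fix a typical source $v$. By (5), some $E_{vq}$ occurs with probability at most $2ne^{-t}+L^{O(1)}e^{-t/2}=o(1)$, as required.

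It remains to treat $\lambda<2L$ and $t\le(1+\delta)L$. Here $t\ge L/2$, so $k>h$. Put
$$U_v=V\setminus S_v(k-1),\qquad u=ne^{-t_{k-1}}.$$
Since $t_{k-1}\le(1+\delta)L/2$, we have $u\ge n^{1/3}$. Also $\beta(u/n)^{m_{k-1}}=\lambda$.

Assume Lem. VII.2(ii), and apply Lem. VII.1 to $S_v(h)$ for each typical $v$. For distinct typical $v,v'$, apply it also to a subset of $S_v(h)\cup S_{v'}(h)$ of size $\lfloor(1+\delta)M_h\rfloor$. This is allowed because $(1+\delta)^2/2\le\frac12+2\delta$. With probability $1-o(1)$ we obtain, for all such $v,v'$,
$$|U_v|=u\big(1+O(L^{-3})\big),\qquad |U_v\cap U_{v'}|\le ue^{-\delta t_{k-1}/2}\le uL^{-3}.$$

Condition on $G(0),\dots,G(k-2)$ with these properties. We have $S_v(k)=V$ exactly when $U_v$ contains no closed in-neighborhood of $G(k-1)$. By Lem. VII.5, any $r$ distinct typical sources all succeed with probability $(1+o(1))e^{-r\lambda}$. Apply Lem. VII.3 with the empty graph and $p_v=e^{-\lambda}$. No typical source succeeds with probability
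$$\exp(-\alpha e^{-\lambda})+o(1).$$
If $\lambda<L/2$, this is $o(1)$ and the claim follows. If $\lambda\ge L/2$, Lem. VII.6 shows that one of the $L^{O(1)}$ other sources succeeds with probability at most $L^{O(1)}n^{-1/2}$. In both cases $\mathbb P(T^{\rm dis}\le k)=F^{\rm dis}(k)+o(1)$.

*Step 4: first collection.* We have $\mathcal K_q(k)=V$ exactly when $q$ reaches every node by flooding over $G(k-1),\dots,G(0)$ with reversed edges. This reversal exchanges $\alpha$ and $\beta_k$. Step 3 is uniform in the templates, so it gives the law of $T^{\rm col}$.

*Step 5: expectations.* We use $\mathbb E\,T^\ast=\sum_{k\ge0}\mathbb P(T^\ast>k)$ and divide the sum into three ranges.

There are $O(L)$ indices with $t_k<L/2$. At each, $\mathbb P(T^\ast\le k)$ and $F^\ast(k)$ are $O(1/n)$, by Lem. VII.6 and reversal. There are $O(1)$ indices with $L/2\le t_k<9L$, and each contributes an error $o(1)$.

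For the rest, cut time into consecutive blocks, ending a block as soon as the product of its $m_j$ reaches $9nL$. Each block has $O(L)$ iterations, and the first ends at time $k_1$. By (6), applied to the shifted templates, the blocks independently fail to connect all ordered pairs with probability at most $n^{-1/5}$ each. Thus
$$\sum_{k\ge k_1}\mathbb P(T^\ast>k)\le O(L)\sum_{i\ge1}n^{-i/5}=o(1).$$
Finally, the definitions give $1-F^\ast(k)=O(n^{-3})$ for $k\ge k_1$. So $\sum_{k_1\le k<n}(1-F^\ast(k))=o(1)$ as well. ∎

**Corollary V.1.** *Proof.* A directed cycle on $n\ge3$ nodes has no distinct twins. So $\alpha=\beta_k=n$, $\theta^+=\theta_k^-=0$ and $t_k=2^k/n$. Also $L/\sqrt2\le x_n\le\sqrt2L$.

For $k<\kappa$ we have $t_k\le L/\sqrt2$, and for $k>\kappa$ we have $t_k\ge2^{k-\kappa-1}\sqrt2L$. Hence $F^{\rm col}(k)$ and $F^{\rm all}(k+1)$ are close to $0$ for $k<\kappa$ and close to $1$ for $\kappa<k<n$, with total error $o(1)$. Thm. IV.1 now gives (a).

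For (b), put $f_n=\kappa-\log_2(nL)\in[-\frac12,\frac12]$. Then $x_n=2^{f_n}L$ and $\kappa-\phi(n)=1+f_n+o(1)$. Along a subsequence with $f_n\to f$, part (a) gives
$$\big(\mathbb E\,T^{\rm col}-\phi,\ \mathbb E\,T^{\rm all}-\phi\big)\to\begin{cases}(1+f,\,2+f),&f>0,\\(2+f,\,3+f),&f<0.\end{cases}$$
If $f=0$, all limit points lie in $[1,2]\times[2,3]$. Every $f\in[-\frac12,\frac12]$ occurs, because $\log_2(nL)$ tends to infinity with increments tending to zero. Sets of limit points are closed, so (b) follows.

For (c), if $x_n\ge L+2\ln L$, then $(T^{\rm col},T^{\rm all})=(\kappa,\kappa+1)$ with probability $1-o(1)$. If $x_n\le L-2\ln L$, the pair is $(\kappa+1,\kappa+2)$ with probability $1-o(1)$. The remaining sizes satisfy $nL=2^\kappa(1+O(\ln L/L))$. For each $\kappa$ they lie in an interval of relative length $o(1)$. These intervals are geometrically spaced, so their union has density zero. ∎
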